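# Identification over Multiple-Access Channels with Independent Stochastic Encoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two senders without common randomness each encode one of $M$ messages, and the receiver of a discrete memoryless multiple-access channel must decide whether the messages are equal. Suppose that both senders influence the output, and that the maximal error $\lambda$ at block length $n$ satisfies $\lambda\to0$ and $\log(1/\lambda)=o(\sqrt n)$. We construct codes with $\log M\ge(B_1B_2-o(1))\,n^2/\log(1/\lambda)$. Here, $B_i$ is the sum capacity of a broadcast channel associated with sender $i$, and it is at least that sender's interference-free capacity. A converse matches this bound for every deterministic channel. The optimal constant is then $\log N_1\cdot\log N_2$, where $N_i$ counts the distinguishable input letters of sender $i$, even if the output is binary. The bounds also match for a class of noisy channels that contains all pairs of parallel channels, but they do not match in general. The results extend to $K$-identification with fixed $K$.

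## I. Introduction

Shannon's capacity [1] measures how much a receiver can reproduce of what was sent. Often the receiver needs far less. A monitor that supervises two replicas of a database, for example, only has to learn whether they agree. If the monitor holds one of the replicas, this is identification (ID), and Ahlswede and Dueck [2] showed that a stochastic encoder supports doubly exponentially many messages. If both replicas are remote, their owners have to encode independently, and their signals may interfere in a multiple-access channel (MAC).

Rosenberger, Boche, Cabrera, and Deppe [3] studied the second setting by means of locally homomorphic channels. Their main coding result [3, Theorem 3] assembles an ID code from two separately designed encoders, given a suitable hypergraph $F$ on the pairs of channel inputs. They exhibit $F$ for deterministic encoders and two binary symmetric channels, with exponentially many messages. They leave open whether $F$ exists for a discrete memoryless MAC and super-exponentially many messages, and how the two senders' rates trade off. Later work on consensus testing found capacities for deterministic encoders over several MACs [4], and considered stochastic codes for which common randomness is given or generated through a relay [5].

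For two noiseless links, the task is Yao's simultaneous-message equality problem [6]. With links of $n$ bits and constant error, the optimum is $\log M=\Theta(n^2)$, by Ambainis [7], Newman and Szegedy [8], and Babai and Kimmel [9]. Bottesch, Gavinsky, and Klauck [10] gave an information-theoretic converse, and Arrazola and Touchette [11] improved the constant in the converse of [9]. Combined with transmission codes, these results already give the order $n^2$ for a MAC. This approach first turns the MAC into two links, so it is limited by the sum capacity. Such a separation can be beaten when the channel matches the function to be computed [12], but for most pairs of function and channel there is no gain [13].

We show that ID is not subject to the sum-rate limit, and that this requires no algebraic structure in the channel. Let both senders influence the output, and let the maximal error satisfy $\lambda\to0$ and $\log(1/\lambda)=o(\sqrt n)$. We prove that
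$$
\log M\ \ge\ (B_1B_2-o(1))\,\frac{n^2}{\log(1/\lambda)}
$$
is achievable. The number $B_1$ is the sum capacity of the broadcast channel that has one receiver for each input letter of sender 2, and $B_2$ is defined symmetrically. For every deterministic MAC, this is optimal, and the constant equals $\log N_1\cdot\log N_2$, as if both inputs were delivered to the receiver. For instance, a comparator with two $Q$-ary inputs and one output bit has the constant $(\log Q)^2$. Separation gives at most $1/4$ there, whichever protocol is run over the links.

The construction rests on the fact that the receiver needs only a small part of each sender's data, provided that the *other* sender chooses this part. A sender can make that choice through the channel, by holding its own input constant for a small fraction of the time.

Section II contains the definitions. We construct the codes in Section III-A and prove the converse in Section III-B. Section III-C combines them into the main result, Theorem 3, and provides the hypergraph asked for in [3]. It ends with examples, including a noisy MAC for which the constant $B_1B_2$ can be exceeded.

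## II. Definitions

Logarithms are to base 2, and $[M]=\{1,\dots,M\}$. We write $h$ for the binary entropy and $d(\cdot\|\cdot)$ for the binary relative entropy. As in [3], $\mathbb V(\mathcal Y)$ is the set of random variables on $\mathcal Y$, and $\otimes$ denotes independent parallel use. All alphabets are finite.

### A. Channels and codes

A channel $V:\mathcal X\to\mathbb V(\mathcal Y)$ has Shannon capacity $C(V)$ and memoryless extension $V^n$. A MAC is a channel $\phi:\mathcal X_1\times\mathcal X_2\to\mathbb V(\mathcal Y)$. We use the classical fact that, at every rate below capacity, there are transmission codes whose maximal error is exponentially small in the block length [14].

**Definition 1.** Let $M\ge K$. An *$(M,K,n,\lambda_0,\lambda_1)$-ID code* for $\phi$ consists of

- an encoder $\mathrm{Enc}_1$ that maps $m\in[M]$ to a random word in $\mathcal X_1^n$,
- an encoder $\mathrm{Enc}_2$ that maps a $K$-element set $\mathcal S\subseteq[M]$ to a random word in $\mathcal X_2^n$,
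- a decoder $\mathrm{Dec}:\mathcal Y^n\to\mathbb V(\{0,1\})$.

The three use independent randomness. For all $m$ and $\mathcal S$, and with $e=\mathbb 1\{m\in\mathcal S\}$, we require
$$
\Pr\{\mathrm{Dec}(\phi^n(\mathrm{Enc}_1(m),\mathrm{Enc}_2(\mathcal S)))\ne e\}\le\lambda_e .
$$
The supremum of all such $M$ is $M_K(n,\lambda_0,\lambda_1)$.

The case $K=1$ is ID, and the general case is $K$-ID. The decoder *accepts* if it outputs 1.

### B. Channel parameters

**Definition 2.** Two letters $x,x'\in\mathcal X_1$ are *equivalent* if $\phi(x,a)$ and $\phi(x',a)$ have the same law for every $a\in\mathcal X_2$. We define three numbers for sender 1.

- $N_1$ is the number of equivalence classes.
- $C_1=\max_{a\in\mathcal X_2}C(\phi(\cdot,a))$ is the *interference-free capacity*.
- $B_1$ is the sum capacity of the broadcast channel with input $x\in\mathcal X_1$ in which receiver $a\in\mathcal X_2$ observes $\phi(x,a)$. That is, $B_1$ is the supremum of $\sum_aR_a$ over the rates at which independent uniform messages, one for each receiver, can be sent with vanishing average error.

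The numbers $N_2,C_2,B_2$ are defined symmetrically. The MAC is *nondegenerate* if $N_1,N_2\ge2$.

Serving a single receiver shows that $B_i\ge C_i$. Nondegeneracy is equivalent to $C_1C_2>0$. The output of a degenerate MAC does not depend on one of the senders, so it has no code with $M>K$ and $\lambda_0+\lambda_1<1$.

**Definition 3.** A *decomposition* of $\phi$ consists of channels $V_1,V_2,\psi$ such that $\phi$ and $\psi\circ(V_1\otimes V_2)$ have the same transition probabilities. We put
$$
\Gamma=\inf C(V_1)\,C(V_2),
$$
where the infimum is over all decompositions.

If $V_i$ maps each letter to its class, we obtain
$$
\Gamma\le\log N_1\cdot\log N_2. \tag{1}
$$

### C. Hypergraphs

We need only the following case of the notions in [3].

**Definition 4.** A *two-edge partition hypergraph* is a vertex set partitioned into two edges, labeled 0 and 1. A channel between two such hypergraphs is an *edge-bijective locally homomorphic channel (LHC) with error $\lambda$* if it maps every vertex into the edge with the same label, with probability at least $1-\lambda$. The hypergraph $H_{\mathsf{ID}}$ has vertex set $[M]^2$, and its edge 1 is the diagonal.

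## III. Identification codes and broadcast channels

We start with two facts about broadcast channels. That maximal and average error give the same capacity region is due to Willems [15], and deterministic broadcast channels were solved by Marton [16] and Pinsker [17]. We include proofs of the many-receiver versions that we need.

**Lemma 1.** *Let a broadcast channel with finitely many receivers have sum capacity $B>0$, and let $0<\varepsilon<1$. There are $c>0$ and rates $R_a\ge0$ with $(1-\varepsilon)B\le\sum_aR_a\le B$ such that the following holds. For every large $L$, there is a deterministic code of length $L$, with at least $2^{LR_a}$ messages for receiver $a$, in which every receiver errs with probability at most $2^{-cL}$ for every message tuple.*

*Proof.* Let $r$ be the number of receivers, and fix $0<\delta<1/8$. Choose an inner code of some length $L_0$, with message sets $\mathbb Z_{k_a}$ and sum rate at least $(1-\delta)B$. For $w\in\mathcal G=\prod_a\mathbb Z_{k_a}$, let $e(w)$ be the sum of the receivers' error probabilities. We choose the inner code so that the average of $e$ is at most $\delta$. Receivers with $k_a=1$ can be ignored. The others have positive capacity, since $\delta<1/2$.

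Encode the message for receiver $a$ with an outer code of length $t$ over $\mathbb Z_{k_a}$ and minimum distance greater than $4\delta t$. By the Gilbert–Varshamov bound, this code can have at least $k_a^{(1-4\delta-h(4\delta))t}$ words. Together, the outer codewords form a sequence $w_1,\dots,w_t\in\mathcal G$. By averaging, some $\pi\in\mathcal G$ satisfies
$$
\sum_{j=1}^t e(w_j+\pi)\le\delta t .
$$
The encoder sends the inner codewords of the $w_j+\pi$. For each $a$, it appends $\lceil\delta t\rceil$ letters that convey $\pi_a$. Since $k_a$ is fixed, they can do so with error $2^{-\Omega(t)}$.

By Hoeffding's inequality, a receiver makes more than $2\delta t$ inner errors with probability at most $\exp(-2\delta^2t)$. Otherwise, given $\pi_a$, it decodes the outer code correctly. The total length is at most $tL_0(1+r\delta)+r$. For a given $L$, take the largest $t$ that fits and pad the codewords. For large $L$, this achieves
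$$
R_a=\frac{(1-\delta)(1-4\delta-h(4\delta))}{1+r\delta}\cdot\frac{\log k_a}{L_0}.
$$
The sum is at least $(1-\varepsilon)B$ for small $\delta$. It is at most $B$ because the rates are achievable. ∎

**Lemma 2.** *If $\phi$ is deterministic, then $B_i=\log N_i$ for $i=1,2$.*

*Proof.* Let $i=1$. The outputs depend only on the classes of the input letters, so $B_1\le\log N_1$.

Write $\mathcal X_2=[r]$. Let $X$ be uniform on a set of class representatives, and put $Y_a=\phi(X,a)$ and $H_a=H(Y_a\mid Y_1,\dots,Y_{a-1})$. The tuple $(Y_1,\dots,Y_r)$ determines $X$, and hence $\sum_aH_a=\log N_1$.

Let $L$ be a multiple of $N_1$. Call a tuple $(y_1,\dots,y_a)$ of words in $\mathcal Y^L$ *typical* if its joint type is exactly the law of $(Y_1,\dots,Y_a)$. Every typical $(a-1)$-tuple has a typical extension, and by counting conditional types it has at least $2^{LH_a-O(\log L)}$ of them.

Fix $\varepsilon>0$. For each $a$, color the words in $\mathcal Y^L$ independently and uniformly with $k_a=\max\{1,\lfloor2^{L(H_a-\varepsilon)}\rfloor\}$ colors. A given color is absent from the extensions of a given tuple with probability at most $\exp(-2^{\varepsilon L-O(\log L)})$. There are only exponentially many tuples and colors. Thus, for large $L$, there are colorings for which no color is ever absent.

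The message for receiver $a$ is a color. The encoder picks $y_1,\dots,y_r$ in turn, each a typical extension with the required color. The final tuple is typical, so each of its $L$ positions is produced by some input letter. The encoder sends these letters, and receiver $a$ reads the color of $y_a$. The sum rate is at least $\log N_1-r\varepsilon-o(1)$. ∎

### A. Bipartite encoders

We first let each sender determine which part of the other sender's data reaches the receiver.

**Definition 5.** A nonempty finite set $\mathcal J$ is *$(T,s)$-divided* if it is partitioned into $T$ *frames* of equal size, and each frame into $s$ labeled *cells*. Cells may differ in size and may be empty. A *selection* chooses one cell from each frame. We denote the selection and the union of its cells by the same symbol $\mathcal J'$.

**Lemma 3.** *Let $\phi$ be nondegenerate, and fix $K\ge1$ and $0<\varepsilon<1$. There are constants $s_1,s_2\in\mathbb N$ and $c>0$ with the following property. Let $n$ be large, $T=\lfloor\sqrt n\rfloor$, and let $q\le2^{c\sqrt n}$ be any prime power. Then there are a $(T,s_1)$-divided set $\mathcal J$ and a $(T,s_2)$-divided set $\mathcal I$ with*
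$$
1-\varepsilon\le\frac{|\mathcal J|\log q}{nB_1}\le1,
\qquad
1-\varepsilon\le\frac{K|\mathcal I|\log q}{nB_2}\le1, \tag{2}
$$
*and there is a deterministic code of length $n$ for the following task.*

- *Sender 1 holds $z\in\mathbb F_q^{\mathcal J}$, a selection $\mathcal I'$ of $\mathcal I$, and $u\in\mathbb F_q^{\mathcal I'}$.*
- *Sender 2 holds $w_1,\dots,w_K\in\mathbb F_q^{\mathcal I}$, a selection $\mathcal J'$ of $\mathcal J$, and $v\in\mathbb F_q^{\mathcal J'}$.*
- *For all such inputs, with probability at least $1-2^{-c\sqrt n}$, the receiver recovers $\mathcal I',u,\mathcal J',v$ and the restrictions $z|_{\mathcal J'}$ and $w_1|_{\mathcal I'},\dots,w_K|_{\mathcal I'}$.*

*Proof.* Put $\delta=\varepsilon/5$. Apply Lemma 1 with $\delta$ to the two broadcast channels of Definition 2. This gives rates $(R_a)_{a\in\mathcal X_2}$ for sender 1 and $(R'_b)_{b\in\mathcal X_1}$ for sender 2. Fix an integer
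$$
g>\frac1\delta\max\Big\{1,\frac{4B_2}{C_1},\frac{4B_1}{C_2}\Big\}, \tag{3}
$$
and set
$$
\ell=\Big\lfloor\frac{(1-\delta)n}{Tg^2}\Big\rfloor,\qquad L=(g-1)\ell .
$$
Note that $L=\Theta(\sqrt n)$.

*Index sets.* Each frame of $\mathcal J$ has $s_1=g|\mathcal X_2|$ cells, labeled by $(i,a)\in[g]\times\mathcal X_2$. Cell $(i,a)$ has $\lfloor LR_a/\log q\rfloor$ elements. Each frame of $\mathcal I$ has $s_2=g|\mathcal X_1|$ cells, labeled by $(j,b)\in[g]\times\mathcal X_1$. Cell $(j,b)$ has $\lfloor LR'_b/(K\log q)\rfloor$ elements.

We have $(1-\delta)^2n-O(\sqrt n)\le TgL\le n$. This gives $|\mathcal J|\log q\le nB_1$ and
$$
|\mathcal J|\log q\ge Tg\big((1-\delta)LB_1-|\mathcal X_2|\log q\big)
\ge(1-\delta)^3nB_1-cg|\mathcal X_2|n-O(\sqrt n).
$$
For small $c$ and large $n$, the right side is at least $(1-\varepsilon)nB_1$. The same computation with $K\log q$ in place of $\log q$ applies to $\mathcal I$, which proves (2).

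*Schedule.* For each $t\in[T]$, reserve $g^2\ell$ channel uses for the $t$-th frames of $\mathcal I$ and $\mathcal J$. Arrange them as a $g\times g$ array of slots of length $\ell$. Suppose that in these frames $\mathcal I'$ selects cell $(j_t,b_t)$ and $\mathcal J'$ selects cell $(i_t,a_t)$.

- Sender 1 sends the constant letter $b_t$ throughout column $j_t$. In every row $i$, it uses the other $L$ channel uses for one broadcast codeword. The message for receiver $a$ is the restriction of $z$ to cell $(i,a)$ of frame $t$.
- Sender 2 sends the constant letter $a_t$ throughout row $i_t$. In every column $j$, it uses the other $L$ channel uses for one broadcast codeword. The message for receiver $b$ consists of the restrictions of $w_1,\dots,w_K$ to cell $(j,b)$ of frame $t$.

The cell sizes ensure that these messages fit. Each sender uses only its own input; see Fig. 1.

*Header.* At least $\delta n$ channel uses remain. Since $TL\le n/g$, the pair $(\mathcal I',u)$ is described by $nB_2/g+O(\sqrt n)$ bits, and $(\mathcal J',v)$ by $nB_1/g+O(\sqrt n)$ bits. The senders transmit these pairs in turn, in $\lfloor\delta n/2\rfloor$ channel uses each. Meanwhile the other sender repeats a letter that attains $C_1$ or $C_2$, respectively. By (3), the rates are at most $C_1/2+o(1)$ and $C_2/2+o(1)$. Hence, the maximal error is $2^{-\Omega(n)}$.

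*Decoding.* The header gives the receiver all $i_t,a_t,j_t,b_t$. In row $i_t$, outside column $j_t$, sender 1 sends a complete broadcast codeword while sender 2 repeats $a_t$. The output there is distributed as the observation of broadcast receiver $a_t$. Its decoder therefore returns $z$ on cell $(i_t,a_t)$. In the same way, column $j_t$ outside row $i_t$ yields all $w_k$ on cell $(j_t,b_t)$.

By the union bound, the total error is at most $2T\cdot2^{-\Omega(L)}+2^{-\Omega(n)}$, with constants that do not depend on $q$. This is at most $2^{-c\sqrt n}$ for small $c$ and large $n$. ∎

$$
\begin{array}{c|cccc}
 & & & j_t & \\ \hline
 & (*,*) & (*,*) & \boxed{(b_t,*)} & (*,*)\\
i_t & \boxed{(*,a_t)} & \boxed{(*,a_t)} & (b_t,a_t) & \boxed{(*,a_t)}\\
 & (*,*) & (*,*) & \boxed{(b_t,*)} & (*,*)\\
 & (*,*) & (*,*) & \boxed{(b_t,*)} & (*,*)
\end{array}
$$

*Fig. 1. The two senders' inputs in one array, for $g=4$. A star stands for a piece of a broadcast codeword. Only the boxed slots are decoded. The pattern resembles the grid quorums of Maekawa [18].*

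Next, we need an equality test that uses only the selected coordinates. The protocols in [7], [9] compare a row and a column of an encoded matrix. We compare random linear combinations of rows and of columns, in the manner of Freivalds' matrix test [19]. The following lemma shows that the combinations may be confined to selections if the matrices differ by a matrix of large rank.

**Lemma 4.** *Let $\mathcal J$ be $(T,s_1)$-divided and $\mathcal I$ be $(T,s_2)$-divided. Let $\Delta\in\mathbb F_q^{\mathcal I\times\mathcal J}$ have rank $\rho\ge\theta\max\{|\mathcal I|,|\mathcal J|\}$, where $\theta>0$. Choose selections $\mathcal I',\mathcal J'$ independently and uniformly. Then choose $u\in\mathbb F_q^{\mathcal I'}$ and $v\in\mathbb F_q^{\mathcal J'}$ independently and uniformly, and extend them by zeros. We have*
$$
\Pr\{u^{\mathsf T}\Delta v=0\}\le\frac1q+3\exp\Big(-\frac{\theta T}{16s_1s_2}\Big).
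$$

*Proof.* By Chernoff's bound, if a sum of independent variables with values in $[0,\beta]$ has mean $\mu$, it is below $\mu/2$ with probability at most $\exp(-\mu/(8\beta))$.

Fix $\rho$ linearly independent columns of $\Delta$. The number of them in $\mathcal J'$ has mean $\rho/s_1$, and the frames contribute independent terms in $[0,|\mathcal J|/T]$. Hence, except with probability $\exp(-\theta T/(8s_1))$, the submatrix on $\mathcal I\times\mathcal J'$ has rank $\rho'\ge\rho/(2s_1)$.

Given such a $\mathcal J'$, fix $\rho'$ linearly independent rows of this submatrix and repeat the argument for $\mathcal I'$. Except with probability $\exp(-\theta T/(16s_1s_2))$, the submatrix $\Delta'$ on $\mathcal I'\times\mathcal J'$ has rank
$$
\rho''\ge\frac{\rho}{4s_1s_2}\ge\frac{\theta T}{4s_1s_2},
$$
where we used $|\mathcal J|\ge T$.

Given such selections, $\Delta'v=0$ holds with probability $q^{-\rho''}\le\exp(-\theta T/(16s_1s_2))$. For every other $v$, the value $u^{\mathsf T}\Delta'v$ is uniform on $\mathbb F_q$. Adding the four probabilities proves the claim. ∎

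**Theorem 1.** *Let $\phi$ be nondegenerate, and fix $K\ge1$ and $0<\varepsilon<1$. There is $c>0$ such that, for all large $n$ and all prime powers $q\le2^{c\sqrt n}$, there is an $(M,K,n,\lambda_0,\lambda_1)$-ID code with*
$$
\log M\ge(1-\varepsilon)^3\,\frac{B_1B_2\,n^2}{K\log q},\qquad
\lambda_0=\frac Kq+2^{-c\sqrt n},\qquad
\lambda_1=2^{-c\sqrt n}.
$$

*Proof.* Take $\mathcal I$ and $\mathcal J$ from Lemma 3. Let $n_-$ and $n_+$ be the smaller and the larger of their sizes. By Delsarte's construction of rank-metric codes [20], for every $1\le\rho\le n_-$ there are $q^{n_+(n_--\rho+1)}$ matrices in $\mathbb F_q^{\mathcal I\times\mathcal J}$ whose pairwise differences have rank at least $\rho$. Take $\rho=\lceil\varepsilon n_-\rceil$, and call the matrices $A_1,\dots,A_M$. By (2),
$$
\log M\ge(1-\varepsilon)|\mathcal I||\mathcal J|\log q\ge(1-\varepsilon)^3\frac{B_1B_2n^2}{K\log q}.
$$
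Also by (2), $\rho\ge\theta n_+$ for a constant $\theta>0$ that does not depend on $n$ or $q$.

Sender 1 privately draws $(\mathcal I',u)$ as in Lemma 4, and sender 2 privately draws $(\mathcal J',v)$. For the message $m$ and the set $\mathcal S=\{m_1,\dots,m_K\}$, they compute
$$
z=A_m^{\mathsf T}u,\qquad w_k=A_{m_k}v\quad(k\in[K]),
$$
respectively, and apply the code of Lemma 3. The receiver accepts if
$$
z^{\mathsf T}v=u^{\mathsf T}w_k\quad\text{for some }k\in[K]. \tag{4}
$$
Since $v$ vanishes outside $\mathcal J'$ and $u$ vanishes outside $\mathcal I'$, the test involves only data that Lemma 3 delivers.

The two sides of (4) differ by $u^{\mathsf T}(A_m-A_{m_k})v$. If $m\in\mathcal S$, then (4) always holds. If $m\notin\mathcal S$, then by Lemma 4 it holds with probability at most $K/q+3K\exp(-\theta T/(16s_1s_2))$. Adding the error of Lemma 3 and decreasing $c$ completes the proof. ∎

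### B. Decomposing the channel

The converse adapts the argument of Bottesch, Gavinsky, and Klauck [10, Sec. 3.3], who condition on repeated samples of one sender's output. To handle noise and keep the constant, we use binary relative entropy and Arimoto's exponential strong converse [21].

The latter states that for every channel $V$ and $\varepsilon>0$ there is $E>0$ with the following property. For every length $L$, a code with at least $2^{L(C(V)+\varepsilon)}$ equiprobable messages is decoded correctly with probability at most $2^{-EL}$. By averaging, this also covers stochastic encoders and decoders.

**Theorem 2.** *Let $\psi\circ(V_1\otimes V_2)$ be a decomposition of $\phi$, and let $\varepsilon>0$. There is $E>0$ such that every $(M,K,n,\lambda_0,\lambda_1)$-ID code with $\lambda_0+2^{-En}<1-\lambda_1$ satisfies*
$$
\log\Big\lfloor\frac MK\Big\rfloor\le n\big(C(V_1)+\varepsilon\big)\left(1+\frac{n\,C(V_2)}{K\,d(1-\lambda_1\,\|\,\lambda_0+2^{-En})}\right).
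$$

*Proof.* By absorbing $\psi^n$ into the decoder, we may assume $\phi=V_1\otimes V_2$. Let $E$ be the strong converse exponent for $V_1$ and $\varepsilon$. Put
$$
M'=\Big\lfloor\frac MK\Big\rfloor,\qquad
\tau=\Big\lfloor\frac{\log M'}{n(C(V_1)+\varepsilon)}\Big\rfloor,\qquad
d_*=d(1-\lambda_1\|\lambda_0+2^{-En}).
$$
It suffices to prove $K\tau d_*\le nC(V_2)$, and we may assume $\tau\ge1$.

Fix $K$ disjoint subsets of $[M]$ of size $M'$. Draw $\mathsf m_k$ uniformly from the $k$-th subset, independently for $k\in[K]$, and let $\mathcal S=\{\mathsf m_1,\dots,\mathsf m_K\}$. Using fresh encoder and channel randomness each time, generate
$$
Z=V_2^n(\mathrm{Enc}_2(\mathcal S)),\qquad
U_{k,t}=V_1^n(\mathrm{Enc}_1(\mathsf m_k))\quad(k\in[K],\ t\in[\tau]).
$$
The tuples $U_k=(U_{k,1},\dots,U_{k,\tau})$ are mutually independent. By data processing and the chain rule,
$$
nC(V_2)\ge I(U_1,\dots,U_K;Z)\ge\sum_{k=1}^KI(U_k;Z)=\sum_{k=1}^K\sum_{t=1}^\tau I(U_{k,t};Z\mid U_{k,<t}). \tag{5}
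$$
We show that every term of the last sum is at least $d_*$.

Fix $k$ and $t$, and write $P=U_{k,<t}$. Draw $\mathsf m'$ from the conditional law of $\mathsf m_k$ given $P$, with fresh randomness, and generate a fresh $U'=V_1^n(\mathrm{Enc}_1(\mathsf m'))$. Given $P$, the variable $U'$ has the same law as $U_{k,t}$ and is independent of $Z$. Therefore, $I(U_{k,t};Z\mid P)$ is the relative entropy of the law of $(P,U_{k,t},Z)$ with respect to the law of $(P,U',Z)$.

The decoder accepts $(U_{k,t},Z)$ with probability at least $1-\lambda_1$, because $\mathsf m_k\in\mathcal S$. Given $(\mathsf m',\mathcal S)$, the pair $(U',Z)$ is distributed as the channel output for these inputs. Moreover, $\mathsf m'\in\mathcal S$ holds only if $\mathsf m'=\mathsf m_k$. So the decoder accepts $(U',Z)$ with probability at most $\lambda_0+\Pr\{\mathsf m'=\mathsf m_k\}$.

Now $U_k$ is the output of a stochastic code of length $\tau n$ for $V_1$, with $M'\ge2^{\tau n(C(V_1)+\varepsilon)}$ equiprobable messages. The variable $\mathsf m'$ is an estimate of the message computed from $U_k$. The strong converse gives
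$$
\Pr\{\mathsf m'=\mathsf m_k\}\le2^{-E\tau n}\le2^{-En}.
$$
For $p>r$, the function $d(p\|r)$ increases in $p$ and decreases in $r$. Hence, data processing through the decoder gives $I(U_{k,t};Z\mid P)\ge d_*$. Inserting this into (5) proves the theorem. ∎

### C. Identification

We can now state the main result.

**Theorem 3.** *Let $\phi$ be a nondegenerate discrete memoryless MAC, and fix $K\ge1$. Let $\lambda=\lambda(n)\to0$ with $\log(1/\lambda)=o(\sqrt n)$, and put*
$$
\kappa_n=\frac{K\log(1/\lambda)}{n^2}\,\log M_K(n,\lambda,\lambda).
$$

*a) We have*
$$
C_1C_2\le B_1B_2\le\liminf_{n\to\infty}\kappa_n\le\limsup_{n\to\infty}\kappa_n\le\Gamma .
$$

*b) If $\phi$ is deterministic, then $\kappa_n\to\log N_1\cdot\log N_2$.*

*c) If $\phi$ has a decomposition with $C(V_1)=C_1$ and $C(V_2)=C_2$, then $\kappa_n\to C_1C_2$.*

*Proof.* For the lower bound in a), apply Theorem 1 with the least power of two $q\ge2K/\lambda$. Then $\log q=(1+o(1))\log(1/\lambda)=o(\sqrt n)$. For large $n$, we have $2^{-c\sqrt n}\le\lambda/2$, so both errors are at most $\lambda$. Thus $\liminf\kappa_n\ge(1-\varepsilon)^3B_1B_2$ for every $\varepsilon\in(0,1)$.

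For the upper bound, fix a decomposition and apply Theorem 2. For large $n$, we have $2^{-En}\le\lambda$ and
$$
d(1-\lambda\,\|\,\lambda+2^{-En})\ge(1-\lambda)\log\frac1{2\lambda}-1=(1-o(1))\log\frac1\lambda .
$$
Since $\log M\le\log\lfloor M/K\rfloor+\log(2K)$ and $\log(1/\lambda)=o(n)$, we obtain $\limsup\kappa_n\le(C(V_1)+\varepsilon)C(V_2)$. Let $\varepsilon\to0$ and take the infimum over decompositions.

Part b) follows from a), Lemma 2, and (1). Part c) follows from a), because $\Gamma\le C_1C_2$ in that case. ∎

Theorems 1 and 2 also cover fixed errors $\lambda_0,\lambda_1>0$ with $\lambda_0+\lambda_1<1$. There they give $\log M_K=\Theta(n^2)$ for every nondegenerate MAC. We next describe our codes by hypergraphs, which answers the existence question in [3, Remark 3].

**Corollary 1.** *Consider the code of Theorem 1 for $K=1$, and let $\mathcal C_i$ be the set of words that $\mathrm{Enc}_i$ can output. There are two-edge partition hypergraphs $G_1,G_2,F,D$, with vertex sets $\mathcal C_1\times[M]$, $[M]\times\mathcal C_2$, $\mathcal C_1\times\mathcal C_2$, and $\mathcal Y^n$, such that*
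$$
\mathrm{Enc}_1\otimes\mathrm{id}:H_{\mathsf{ID}}\to G_1,\qquad
\mathrm{id}\otimes\mathrm{Enc}_2:H_{\mathsf{ID}}\to G_2,\qquad
\mathrm{Enc}_1\otimes\mathrm{Enc}_2:H_{\mathsf{ID}}\to F
$$
*are edge-bijective LHCs with error $1/q+2^{-c\sqrt n}$, and $\phi^n:F\to D$ is one with error $2^{-c\sqrt n}$. In particular, for every nondegenerate MAC and fixed $q$, such an $F$ exists with a rectangular vertex set and $M=2^{\Theta(n^2)}$.*

*Proof.* The header and broadcast encoders are injective, since their maximal errors are below $1/2$. Thus, a word in $\mathcal C_1$ determines $(u,z)$, and a word in $\mathcal C_2$ determines $(v,w_1)$. Define edge 1 of $G_1$ by $z=A_m^{\mathsf T}u$, edge 1 of $G_2$ by $w_1=A_mv$, and edge 1 of $F$ by (4). Edge 1 of $D$ is the set of accepted outputs.

The claim for $\phi^n$ follows from Lemma 3, which holds for all inputs. Equal messages are always mapped to edge 1. For different messages, let $\Delta$ be the difference of their matrices. The three error events are $\Delta^{\mathsf T}u=0$, $\Delta v=0$, and $u^{\mathsf T}\Delta v=0$. Each implies the last, whose probability was bounded in the proof of Theorem 1. ∎

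**Remark 1.** We verified the map into $F$ directly and did not use [3, Theorem 3]. That statement does not explicitly tie the edges of $F$ to the encoders, and some such condition is needed. Over noiseless links, the codes of [2] meet its two one-sided conditions with doubly exponential $M$, whereas no ID code of that size exists by [8], [9], or Theorem 2.

**Remark 2.** Suppose that the MAC is first converted into noiseless links of rates $R_1$ and $R_2$. Then the constant in Theorem 3 is at most $R_1R_2$ for every protocol on these links. To see this, apply Theorem 2 to $\lceil n/s\rceil$ uses of noiseless channels with $\lceil sR_i\rceil$ bits per use, and let $s$ grow.

**Example 1 (Deterministic channels).** The table compares Theorem 3b with the bound of Remark 2. It uses $R_1+R_2\le3/2$ for the binary adder, and $R_1+R_2\le1$ for channels with binary output.

| Channel | Inputs | Separation, at most | Optimal constant |
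|---|---|---|---|
| adder $x_1+x_2$ | $\{0,1\}$ | $9/16$ | $1$ |
| OR, AND, or XOR | $\{0,1\}$ | $1/4$ | $1$ |
| comparator $\mathbb 1\{x_1>x_2\}$ | $[Q]$, $Q\ge2$ | $1/4$ | $(\log Q)^2$ |

The comparator has $C_1=C_2=1$ and $B_1=B_2=\log Q$. Hence, the optimal constant can exceed even the product of the interference-free capacities by an arbitrarily large factor.

**Example 2 (Noisy channels).** Theorem 3c applies to every pair of parallel channels with positive capacities. For the two binary symmetric channels in [3, Example 2], with crossover probability $\gamma\ne1/2$ and $\lambda$ as in Theorem 3, it gives
$$
\log M_K(n,\lambda,\lambda)=\big((1-h(\gamma))^2+o(1)\big)\frac{n^2}{K\log(1/\lambda)}.
$$
The deterministic ID codes in that example have $\log M\le n$.

Theorem 3c also allows interference after the noise. Let $V_1,V_2$ have positive capacities and outputs in an abelian group, and let each have a silent letter $0$ with $V_i(0)=0$ surely. Then $\phi(x_1,x_2)=V_1(x_1)+V_2(x_2)$ has $C_i=C(V_i)$. Its constant is $C(V_1)C(V_2)$, the same as if the two summands were observed separately.

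**Example 3 (Common erasures).** The lower bound $B_1B_2$ is not always tight. Let $\phi$ output both binary inputs with probability $p>0$, and an erasure otherwise. The two receivers of each broadcast channel have statistically equivalent observations, so either can decode both messages. Thus $B_1B_2=p^2$. Taking for $V_1$ an erasure channel and for $V_2$ the identity gives $\Gamma\le p$.

Let $K=1$ and let $\lambda$ be as in Theorem 3. We align the row-and-column protocol of [7], [9] in time. Put $T=\lceil(6/p)\ln(2/\lambda)\rceil$. Reserve $\lceil n^{2/3}\rceil$ channel uses for a header, and form $T$ blocks of length $\ell=(1-o(1))n/T$ from the rest. By the Gilbert–Varshamov bound, there is a binary code of length $T\ell^2$, relative distance at least $1/6$, and rate at least $1-h(1/6)$. View each codeword as $T$ matrices indexed by $\mathbb Z_\ell\times\mathbb Z_\ell$, one for each block.

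In each block, sender 1 draws a uniform row $i$ and sends entry $(i,s-i)$ at time $s\in\mathbb Z_\ell$. Sender 2 draws a uniform column $j$ and sends entry $(s-j,j)$ at time $s$. At time $i+j$, both send entry $(i,j)$, and the receiver rejects if it sees a disagreement there. The header carries the $O(T\log n)$ bits of indices, with error $2^{-\Omega(n^{2/3})}=o(\lambda)$.

Suppose the header is decoded correctly. Equal messages are then always accepted. If two different messages disagree in a fraction $\delta_t$ of the $t$-th matrix, they are accepted with probability
$$
\prod_{t=1}^T(1-p\delta_t)\le\exp(-pT/6)\le\lambda/2 .
$$
Therefore,
$$
\frac p{12}<\frac{1-h(1/6)}{6\ln2}\,p\le\liminf\kappa_n\le\limsup\kappa_n\le p .
$$
For $p\le1/12$, the constant exceeds $B_1B_2$.

## IV. Conclusion

We constructed ID and $K$-ID codes with independent stochastic encoders for every nondegenerate discrete memoryless MAC. For fixed $K$ and vanishing error with $\log(1/\lambda)=o(\sqrt n)$, they attain the optimal leading term of $\log M$ for all deterministic MACs and for the noisy MACs of Theorem 3c. In these cases, the tradeoff between the senders is a product of two single-sender quantities, and the sum capacity of the MAC does not enter.

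Two questions remain open. The first is the constant for a general noisy MAC, where Example 3 shows that common noise can be exploited beyond the broadcast bound. The second is the behavior at smaller errors. The converse extends to $\log(1/\lambda)=o(n)$, but our construction needs both the number and the length of the frames to exceed $\log(1/\lambda)$, which limits it to $o(\sqrt n)$.
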